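\documentclass[10pt,journal,letterpaper,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{definition}{\bf Definition}
\newtheorem{remark}{\bf Remark}
\newenvironment{pf}{\par\smallskip\noindent\emph{Proof.} }{\hfill$\blacksquare$\par\medskip}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1.} }
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Clustering Noise-Free Data on Disjoint Subspaces:\\ Subexponential Algorithms and a Nearly Matching Conditional Lower Bound}
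\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEcompsoctitleabstractindextext{%
\begin{abstract}
Points on independent subspaces can be clustered in polynomial time. For disjoint subspaces, sparse subspace clustering is guaranteed to work when the principal angles are large and the points are well spread. In this paper, we determine how much computation the problem needs when nothing is assumed about the spread. We consider $N$ noise-free points in general position on any number of subspaces of dimension at most $d$. Each subspace contains more points than its dimension, and all principal angles are at least $\theta$. We give a deterministic algorithm that recovers the clusters exactly in time $\exp(O(d\cos\theta\,\log d\,\log^2N))$, up to a polynomial factor. Under the randomized Exponential Time Hypothesis, we show that time $\exp(\Omega(d\cos\theta))$ is necessary once $d\cos\theta\gg\log d$, even for $N\le d^2$. Thus, up to logarithmic factors, $d\cos\theta$ is the worst-case exponent of the problem. We also show that extra points can replace the assumption of good spread. With $d+r$ points on each $d$-dimensional subspace, $r\le d$, a second algorithm runs in time $N^{O(d^2\cos^2\theta/r)}$, up to a polynomial factor. With $2d$ points this is polynomial whenever $\cos\theta=O(1/\sqrt d)$, however badly conditioned the data are. For $r=d^\alpha$ with fixed $\alpha<1$, the polynomial range $\cos\theta=O(\sqrt r/d)$ cannot be enlarged by any power of $d$ unless $\mathrm{NP}=\mathrm{RP}$.
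\end{abstract}}

\maketitle
\IEEEdisplaynotcompsoctitleabstractindextext

\section{Introduction}

\IEEEPARstart{M}{any} collections of high-dimensional data consist of several classes, each with few degrees of freedom. Trajectories of rigid objects and images of faces under changing light are standard examples, and in both a class is modeled by a linear subspace. Subspace clustering asks for the subspaces and the labels, given only the points.

Elhamifar and Vidal \cite{EV} organized the theory of their Sparse Subspace Clustering (SSC) algorithm around two models. For \emph{independent} subspaces, $\ell_1$-minimization always expresses a point through points of its own subspace. For \emph{disjoint} subspaces $\cS_i$, which meet pairwise only at the origin, they proved the same for unit-norm data under the condition
\begin{equation}\label{eq:EV}
\sqrt{d_i}\,\max_{j\ne i}\cos\theta_{ij}<\sigma_i .
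\end{equation}
Here $d_i=\dim\cS_i$, $\theta_{ij}$ is the smallest principal angle between $\cS_i$ and $\cS_j$, and $\sigma_i\le1$ is the least singular value of the best-conditioned basis of $\cS_i$ among the data.

Condition \eqref{eq:EV} is not needed to identify the clusters. Generic points can be clustered at any positive angle by examining all sets of at most $d+1$ points, where $d$ bounds the dimensions. What the condition provides is speed. This raises two questions. How does the cost of clustering grow as the angles shrink? And does an efficient algorithm need well-spread data?

\subsection{Prior Work on the Complexity of Subspace Clustering}
The relevant results fall into four groups.

\myparagraph{Algebraic and search methods}
Factorization solves the independent case \cite{CK}. Generalized PCA \cite{GPCA} allows any arrangement, at a cost exponential in the number of subspaces. RANSAC \cite{FB,AW} and $\ell_0$-minimization \cite{Yang} need only generic data, but the search they require is exponential in $d$. Hardt and Moitra \cite{HM} find a $d$-dimensional subspace of $\R^D$ in polynomial time if the data are generic and more than a fraction $d/D$ of them lie in it.

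\myparagraph{Geometric conditions}
Condition \eqref{eq:EV} has been refined by using the inradius or the covering radius of the data, both for $\ell_1$-minimization and for greedy pursuit \cite{SC,Dyer,YV}. Wang, Wang, and Singh \cite{WWS} turn such guarantees into exact clustering by merging the components of the similarity graph. These conditions weigh the separation of the subspaces against the spread of the points, and they deteriorate as the points approach a degenerate configuration.

\myparagraph{Random models}
When the points are uniform on the unit sphere of each subspace, much smaller angles and even intersections can be handled \cite{SC,HB,PCS}. Menon et al.\ \cite{Menon} merge clusters by comparing distributions of angles. These analyses rely on the law of the data.

\myparagraph{Hardness}
Khachiyan \cite{Kha} proved that detecting a linear degeneracy is NP-hard. Hardness is also known for robust subspace recovery \cite{HM}, for idealized SSC objectives \cite{Maj}, for sparse regression \cite{GV}, and for sparse approximation with bounded coherence \cite{Civ}. We know of no earlier bounds that track the exponent of the running time of clustering as a function of the principal angles.

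\subsection{Paper Contributions}
We study noise-free points in general position, with more points on each subspace than its dimension. Let $\mu<1$ bound all the $\cos\theta_{ij}$.

Our main result is that the worst-case running time has exponent $\mu d$, up to logarithmic factors. The upper bound is a deterministic algorithm whose exponent does not involve the number of subspaces, the ambient dimension, or the conditioning of the data. For polynomially many points it is subexponential in $d$ as soon as $\mu=o(1/\log^3d)$. Condition \eqref{eq:EV}, by comparison, requires $\mu<1/\sqrt d$ for subspaces of dimension $d$. The lower bound assumes the randomized Exponential Time Hypothesis and covers the range from $\mu\gg(\log d)/d$ to constant $\mu$.

Our second result is that $r\le d$ surplus points on each $d$-dimensional subspace give running time $N^{O(\mu^2d^2/r)}$. With twice as many points as dimensions, we obtain exact clustering in polynomial time when $\sigma_i$ in \eqref{eq:EV} is replaced by an arbitrarily large constant. For $r=d^\alpha$ with $\alpha<1$, the resulting polynomial range is optimal up to a factor $d^{o(1)}$, unless $\mathrm{NP}=\mathrm{RP}$.

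Several ingredients come from earlier work. Merging groups by principal angles is suggested in a footnote of \cite{EV}, and growing a span point by point is the method of \cite{PCS}. We sparsify linear combinations by Maurey's sampling method \cite{Pisier}. We count seeds by the random-order argument of target set selection \cite{ABW}. Our reduction uses a Vandermonde gadget in the manner of \cite{Kha}.

\myparagraph{Paper Organization}
Section~\ref{sec:alg} states the model and the algorithms. Section~\ref{sec:theory} gives their guarantees, and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:concl} lists what remains open. All proofs are in the appendix.

\section{Clustering from a Few Guessed Points}\label{sec:alg}

For subspaces $\cS$ and $\cT$, let $\cos(\cS,\cT)$ be the largest inner product between a unit vector of $\cS$ and a unit vector of $\cT$. It is zero if either subspace is $\{0\}$. We write $P_\cS$ for the orthogonal projection onto $\cS$.

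Let $\cS_1,\dots,\cS_n\subset\R^D$ have dimensions $1\le d_i\le d$ and satisfy
\begin{equation}\label{eq:mu}
\cos(\cS_i,\cS_j)\le\mu\quad(i\ne j),\qquad 0<\mu<1 .
\end{equation}
The data are $N$ nonzero points of $\bigcup_i\cS_i$, of which $N_i>d_i$ lie in $\cS_i$. An algorithm receives the points and the bounds $d$ and $\mu$, and must return the subspaces, which determine the labels. Inputs are rational, and $O^*(\cdot)$ hides a factor polynomial in the input length.

\begin{definition}\label{def:gp}
The data are in \emph{general position} if the span of every linearly dependent set of at most $d+1$ data points contains one of the $\cS_i$. A \emph{candidate} is a subspace of dimension at most $d$ spanned by a linearly dependent set of data points.
\end{definition}

\begin{proposition}\label{prop:gp}
(a) If the points are drawn independently, and the law of each point of $\cS_i$ gives zero mass to every proper subspace of $\cS_i$, then the data are almost surely in general position.

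(b) In general position, every dependent set of points of $\cS_i$ spans $\cS_i$. In particular, any $d_i$ points of $\cS_i$ are independent.

(c) In general position, if a list of candidates includes all the $\cS_i$, then its minimal members under inclusion are exactly the $\cS_i$.
\end{proposition}

By part (c), wrong guesses are harmless. It suffices to show that each $\cS_i$ can be rebuilt from a short guess, and then to try all short guesses.

\subsection{Probing a Linear Dependency}
The first algorithm grows a subspace $\cT$ inside one of the $\cS_i$. Assume $\mu\le1/4$ and put
\[
\nu=2\mu,\qquad L=\lceil\ln(100N)\rceil,\qquad H=1+\ln(d+1).
\]
The \emph{reduced system} of $\cT$ is built as follows. Project the data points outside $\cT$ onto $\cT^\perp$ and place each in its own group. While the projected spans of two groups have cosine greater than $\nu$, merge them. Then choose an orthonormal basis of the projected span of each group. All choices follow a fixed rule. The result is a list of at most $N$ unit vectors $z_1,z_2,\dots$, each attached to a group.

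\begin{definition}\label{def:probe}
A \emph{probe} consists of index sets $J_1,J_2$ and signs $s_b=\pm1$ for $b\in J_2$. Its size is $|J_1|+|J_2|$. Let $\Pi$ be the projection onto the orthogonal complement of $\spn\{z_b:b\in J_1\}$, and let $v=\Pi\sum_{b\in J_2}s_bz_b$. The probe \emph{accepts} $z_a$ if
\begin{equation}\label{eq:tests}
a\in J_2,\ \text{ or }\ \|z_a-\Pi z_a\|>\nu,\ \text{ or }\ |\ip{z_a}{v}|>6\nu L .
\end{equation}
\end{definition}

It is enough to evaluate $\ip{z_a}{v}$ to within $\nu$, by any deterministic rule. All other comparisons can be made in rational arithmetic. Algorithm~\ref{alg:probe} tries every short sequence of probes, ignoring those that name a nonexistent index.

\begin{algorithm}[t]
\caption{\bf: Clustering by Probes}\label{alg:probe}
\textbf{Input:} The data, $d$, and $\mu\le1/4$.
\begin{algorithmic}[1]
\For{each sequence, possibly empty, of nonempty probes of total size at most $8000\,\mu dLH$}
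\State Set $\cT=\{0\}$.
\State For each probe in turn, form the reduced system of $\cT$, and enlarge $\cT$ by the data points of every group that has an accepted vector.
\State Form the reduced system of the final $\cT$. Among $\cT$ and the spaces $\cT+\spn(G)$, for the groups $G$, record the candidates.
\EndFor
\end{algorithmic}
\textbf{Output:} The minimal recorded subspaces.
\end{algorithm}

\subsection{Merging from Seed Pairs}
The second algorithm is simpler, and benefits from surplus points. It guesses a few pairs of points that share a subspace and then merges greedily. Algorithm~\ref{alg:merge} gives the steps. Squared cosines are eigenvalues of rational matrices, so they can be compared exactly in polynomial time.

\begin{algorithm}[t]
\caption{\bf: Clustering by Seeded Merging}\label{alg:merge}
\textbf{Input:} The data, $d$, and a budget $t$.
\begin{algorithmic}[1]
\For{each set of at most $t$ pairs of data points}
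\State Take as groups the connected components of the graph with these pairs as edges.
\State Repeatedly merge two groups whose spans have the largest cosine, until one group remains.
\State Record the span of every dependent group of rank at most $d$ that occurs.
\EndFor
\end{algorithmic}
\textbf{Output:} The minimal recorded subspaces.
\end{algorithm}

\section{Exact Recovery Theory}\label{sec:theory}

\subsection{Minimal Sampling}
We first assume only that $N_i>d_i$, as in \cite{EV}.

\begin{theorem}\label{thm:probe}
Consider data in general position on subspaces satisfying \eqref{eq:mu}, with $d_i\le d$ and $N_i>d_i$. The subspaces can be recovered exactly and deterministically in time
\[
O^*\big(N^{C\mu d\,\log(2d)\log N}\big),
\]
where $C$ is an absolute constant. For $\mu\le1/4$, Algorithm~\ref{alg:probe} does so.
\end{theorem}

\subsection{Surplus Points}
Let $r_i=\min\{N_i-d_i,\,d_i\}$ be the surplus of $\cS_i$.

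\begin{theorem}\label{thm:merge}
Under the assumptions of Theorem~\ref{thm:probe}, Algorithm~\ref{alg:merge} recovers the subspaces exactly, in time $O^*(N^{2t})$, whenever
\begin{equation}\label{eq:budget}
t\ge\max_i\big\lfloor 512\,\mu^2d_i^2/r_i\big\rfloor .
\end{equation}
In particular, if $N_i\ge2d_i$ for all $i$ and $\mu\le K/\sqrt d$, then time $O^*(N^{1024K^2})$ suffices.
\end{theorem}

\begin{remark}
Neither theorem involves a singular value or an inradius. The points may be concentrated arbitrarily near a line, or near several smaller subspaces at different scales. The conditions of \cite{EV,SC,YV} are not subsumed, however. They do not require general position, and for densely sampled, well-spread data the inradius conditions give polynomial time at smaller angles.
\end{remark}

\subsection{Geometric Interpretation}
Suppose that merging stalls, with $d+r$ points of a $d$-dimensional subspace split into linearly independent groups. Orthonormal bases of the groups are then $d+r$ unit vectors with pairwise inner products at most $\mu$ in absolute value. For $r\le d$, Welch's bound \cite{Welch} forces $\mu$ to be at least of order $\sqrt r/d$. Theorem~\ref{thm:merge} says that exceeding this scale by a factor $K$ costs only $O(K^2)$ guesses.

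To see why a second idea is needed, take the $d+1$ vertices of a regular simplex. One vertex has squared projection $t/(d(d+1-t))$ on the span of $t$ others. If $\mu\ge1/\sqrt d$, this span certifies no new vertex until about half of the vertices are known. Now let $v$ be the sum of $t$ random vertices. Every other vertex has inner product exactly $-t/d$ with $v$. A fixed outside point has inner product zero on average, because the vertices sum to zero. Since there are at most $N$ outside points, $v$ separates the two kinds once $t$ is of order $\mu d\log N$. The third test in \eqref{eq:tests} uses this effect, and the projection $\Pi$ makes it work for arbitrary data.

\section{Computational Lower Bounds}\label{sec:lower}

The randomized Exponential Time Hypothesis (rETH) states that, for some $\delta>0$, no bounded-error randomized algorithm decides 3-SAT on $v$ variables in time $O^*(2^{\delta v})$; see \cite{IPZ}.

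\begin{theorem}\label{thm:eth}
Assume rETH. There is a constant $c>0$ with the following property. Let $\mu(d)\in(0,1)$ be a nonincreasing rational sequence, computable in time polynomial in $d$, with $d\mu(d)/\log d\to\infty$. Then no bounded-error randomized algorithm running in time $O^*(2^{c\,d\mu(d)})$ clusters all data in general position that have
\[
d_i=d,\quad N_i=d+1,\quad N\le d^2,\quad \cos\theta_{ij}\le\mu(d).
\]
\end{theorem}

Theorems~\ref{thm:probe} and~\ref{thm:eth} determine the exponent of the problem.

\begin{corollary}
Fix $0<\beta<1$. For data in general position with $d_i\le d$, $N_i>d_i$, $N\le d^{O(1)}$, and $\cos\theta_{ij}\le d^{-\beta}$, exact clustering is possible in time $O^*(\exp(d^{1-\beta+o(1)}))$. Under rETH, $1-\beta$ cannot be replaced by a smaller constant.
\end{corollary}

The same construction shows that the polynomial range of Theorem~\ref{thm:merge} depends on the surplus in the right way.

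\begin{theorem}\label{thm:np}
Fix $0\le\alpha<1$ and $\beta>0$. Consider data in general position with $d_i=d$, $N_i\ge d+d^\alpha$, and $\cos\theta_{ij}\le d^{-\beta}$. If $\beta\ge1-\alpha/2$, exact clustering is possible in polynomial time. If $\beta<1-\alpha/2$, it is not possible in randomized polynomial time unless $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

\begin{remark}
The hard instances have no noise and no outliers, and every sparsest representation of a point by the others uses only its own subspace. The difficulty is therefore purely computational.
\end{remark}

\section{Conclusions and Future Work}\label{sec:concl}
For noise-free data in general position on disjoint subspaces, we showed that the worst-case exponent of clustering is $d\cos\theta$, up to logarithmic factors and assuming rETH. We also showed that a surplus of points can take the place of good conditioning.

Several questions remain. The lower bound of Theorem~\ref{thm:eth} uses $d+1$ points per subspace. For larger surplus we locate only the boundary of polynomial time, and for $N_i\ge2d_i$ we prove no lower bound. We do not treat noise. Finally, our constants are large, and the algorithms are not intended for practical use as they stand.

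\appendices

\section*{Proof of Proposition \ref{prop:gp}}
(a) A dependent set contains a point $y\in\cS_i$ that lies in the span of its other members. Conditionally on those members, this has probability zero unless their span contains $\cS_i$. There are finitely many sets to consider.

(b) A dependent set of rank at most $d$ has a dependent subset of at most $d+1$ points. Hence every candidate contains some $\cS_j$. A dependent set of points of $\cS_i$ spans a candidate inside $\cS_i$. By disjointness $j=i$, so this candidate is $\cS_i$.

(c) Every candidate contains some $\cS_j$, and no $\cS_i$ contains another $\cS_j$. \hfill$\blacksquare$

\section*{Proof of Theorem \ref{thm:probe}}
If $\mu>1/4$, listing all dependent sets of at most $d+1$ points meets the stated bound. Assume $\mu\le1/4$, so that $\nu\le1/2$.

Fix $i$. Let $\cT$ be a proper subspace of $\cS_i$ spanned by data points, and put $\cS'=\cS_i\cap\cT^\perp$. Call a vector of the reduced system of $\cT$ an \emph{inlier} if its group consists of points of $\cS_i$.

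\begin{lemma}\label{lem:reduce}
Every group lies in a single subspace, and $|\ip{z_a}{z_b}|\le\nu$ for $a\ne b$. Inliers lie in $\cS'$, and every other $z_a$ has $\|P_{\cS'}z_a\|\le\nu$. Moreover, either some group $G$ has $\cT+\spn(G)=\cS_i$, or some set of at most $d+1$ inliers is dependent.
\end{lemma}

\begin{pf}
Write $\bar x=x-P_\cT x$. A unit vector $x\in\cS_j$ with $j\ne i$ has $\|P_\cT x\|\le\mu$. Unit vectors $x,y$ from two different such subspaces therefore satisfy
\[
\frac{|\ip{\bar x}{\bar y}|}{\|\bar x\|\|\bar y\|}\le\frac{\mu+\mu^2}{1-\mu^2}\le\nu .
\]
If instead $x\in\cS'$, then $\ip{x}{\bar y}=\ip xy$, and the ratio is at most $\mu/\sqrt{1-\mu^2}\le\nu$. So no merge joins two subspaces, and the bound on $\|P_{\cS'}z_a\|$ follows. The bound on $\ip{z_a}{z_b}$ holds by orthogonality within a group and by the stopping rule across groups.

By Proposition~\ref{prop:gp}(b), $\cT$ contains exactly $\dim\cT$ data points. Thus more than $\dim\cS'$ points of $\cS_i$ lie outside $\cT$. If the projections of a group $G\subset\cS_i$ are dependent, then $G$ and the points of $\cT$ form a dependent set, which spans $\cS_i$. Otherwise each such group has as many inliers as points. There are then more than $\dim\cS'$ inliers, and any $\dim\cS'+1$ of them are dependent.
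\end{pf}

We use two probabilistic facts. The first is the matrix Chernoff bound \cite{Tropp}. If independent positive semidefinite $q\times q$ matrices have norm at most $1/\lambda$ and their sum has mean $I$, then the sum has an eigenvalue below $1/2$ with probability at most $qe^{-\lambda/8}$.

The second concerns a sum $X$ of independent centered variables bounded by $B$ in absolute value:
\begin{equation}\label{eq:anti}
\Pr(X\ge-4B)\ge1/4 .
\end{equation}
If the standard deviation $\sigma$ of $X$ is at most $4B$, this follows from Cantelli's inequality. Otherwise the Berry--Esseen theorem gives $\Pr(X\ge0)\ge1/2-B/\sigma\ge1/4$.

\begin{lemma}\label{lem:probe}
Suppose some set of at most $d+1$ inliers is dependent. Then for some $1\le K\le d+1$ there is a probe of size at most $1920\,\nu LHK$ that accepts at least $K$ inliers and nothing else.
\end{lemma}

\begin{pf}
Write the dependency as $\sum_bh_bz_b=0$, numbering its terms so that $|h_1|\ge|h_2|\ge\cdots>0$. Choose $j$ maximizing $j|h_j|$, and rescale so that $|h_j|=12\nu L$. Since $|h_b|\le j|h_j|/b$,
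\begin{equation}\label{eq:l1}
\textstyle\sum_b|h_b|\le12\,\nu LHj .
\end{equation}
Put $p_b=\min\{1,|h_b|\}$ and $s_b=\operatorname{sign}h_b$. Let $J_1$ and $J_2$ be independent random sets, each containing every $b$ independently with probability $p_b$. If $|h_b|\ge1$, then $b\in J_1$ and $\Pi z_b=0$. Hence
\begin{equation}\label{eq:mean}
p_bs_b\,\Pi z_b=h_b\,\Pi z_b\quad\text{for all }b .
\end{equation}

\smallskip\noindent\textbf{Step 1: the projection controls variances.}
Let $Q=\sum_bp_bz_bz_b^\top$, acting on $\cS'$, and let $\lambda=8L$ and $R=(Q+\lambda I)^{-1/2}$. Apply the matrix Chernoff bound to the matrices $\mathbf 1_{b\in J_1}Rz_bz_b^\top R$, together with $\lambda$ copies of the constant matrix $R^2$. All have norm at most $1/\lambda$, and their sum has mean $I$. Except with probability $Ne^{-L}\le1/100$,
\[
\textstyle\sum_{b\in J_1}z_bz_b^\top+\lambda I\succeq\frac12(Q+\lambda I).
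\]
On this event,
\begin{equation}\label{eq:var}
x^\top Qx\le8L\|x\|^2\quad\text{for all }x\in\cS'\text{ with }\Pi x=x .
\end{equation}

\smallskip\noindent\textbf{Step 2: other vectors are rejected.}
Fix $J_1$ satisfying \eqref{eq:var}, and let $z_a$ not be an inlier. Since $J_1$ and $J_2$ index inliers, the first two tests in \eqref{eq:tests} reject $z_a$. Put $x=\Pi P_{\cS'}z_a\in\cS'$. Then $\|x\|\le\nu$ and
\[
\textstyle\ip{z_a}{v}=\sum_b\mathbf 1_{b\in J_2}\,s_b\ip{x}{z_b}.
\]
By \eqref{eq:mean} this sum has mean zero, and by \eqref{eq:var} its variance is at most $8L\nu^2$. Its centered terms are bounded by $\nu$. Bernstein's inequality gives
\[
\Pr\big(|\ip{z_a}{v}|>5\nu L\big)\le2\exp\Big(-\frac{25L/2}{8+5/3}\Big)\le2e^{-L}.
\]
With Step 1 and a union bound, the probe accepts only inliers except with probability $3/100$.

\smallskip\noindent\textbf{Step 3: many inliers are accepted.}
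Fix $a\le j$ and any value of $J_1$. If $\|z_a-\Pi z_a\|>\nu$, then $z_a$ is accepted. Otherwise put $c_b=\ip{z_a}{\Pi z_b}$. Then $c_a\ge1-\nu^2\ge3/4$, and for $b\ne a$,
\[
|c_b|\le|\ip{z_a}{z_b}|+\|z_a-\Pi z_a\|\le2\nu .
\]
By \eqref{eq:mean}, the sum $X=\sum_{b\ne a}\mathbf 1_{b\in J_2}s_bc_b$ has mean $-h_ac_a$, whose absolute value is at least $9\nu L$. Apply \eqref{eq:anti} to $\pm(X-\Ex X)$, with the sign of $\Ex X$. With probability at least $1/4$,
\[
|X|\ge9\nu L-8\nu\ge7\nu L .
\]
In that case $z_a$ is accepted, because either $a\in J_2$ or $\ip{z_a}{v}=X$.

\smallskip\noindent\textbf{Step 4: conclusion.}
Let $K\le j$ count the accepted vectors among $z_1,\dots,z_j$. Since $\Ex K\ge j/4$, we have $\Pr(K\ge j/8)\ge1/7$. By \eqref{eq:l1} and Markov's inequality, the size of the probe exceeds $240\,\nu LHj$ with probability at most $1/10$. As $1/7>1/10+3/100$, some outcome has all the required properties. The bounds $5\nu L$ and $7\nu L$ leave room for an error $\nu$ in the third test.
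\end{pf}

We now prove the theorem. Start from $\cT=\{0\}$. Stop if $\cT=\cS_i$, or if $\cT+\spn(G)=\cS_i$ for some group $G$. Otherwise Lemmas~\ref{lem:reduce} and~\ref{lem:probe} supply a probe that adds at least $K\ge1$ new points of $\cS_i$ to $\cT$, and no others. This probe is nonempty, since the empty probe accepts nothing. Apply it and repeat.

Before the last probe, $\cT$ contains fewer than $d$ points. The values of $K$ therefore sum to at most $2d$, and the total size of the probes is at most $3840\,\nu dLH\le t$, where $t=8000\,\mu dLH$. So Algorithm~\ref{alg:probe} tries this sequence and records $\cS_i$. By Proposition~\ref{prop:gp}(c), its output is correct.

Each element of a sequence is described by an index, one of three roles, and a bit marking the end of a probe. There are thus at most $2(6N)^t$ sequences. Each takes polynomial time to process, since $\cT$ is always spanned by input points. \hfill$\blacksquare$

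\section*{Proof of Theorem \ref{thm:merge}}

\begin{lemma}\label{lem:core}
Let $\cT_1,\dots,\cT_s$ be nonzero subspaces with pairwise cosines at most $\mu$. Suppose their dimensions sum to $m$ and they lie in a space of dimension $m-r$, where $r\ge1$. Suppose also that $p=64\mu^2m/r<1/2$. Then there is an ordered set $A$ of at least two indices such that all but at most $2p|A|$ of its members $a$ satisfy
\begin{equation}\label{eq:free}
\cos\Big(\cT_a,\sum_{b\in A,\ b\text{ before }a}\cT_b\Big)>\mu .
\end{equation}
\end{lemma}

\begin{pf}
\textbf{Step 1: choosing $A$.}
Let $Z_a$ be an orthonormal basis of $\cT_a$. For a set $A$, let $Z_A$ be the concatenation of its bases and $m_A$ the number of columns. Put
\[
K_A=(1-p)I+pZ_A^\top Z_A,\qquad f(A)=-\ln\det K_A .
\]
For the set of all indices, the eigenvalues $\lambda$ of the Gram matrix have mean one, and at least $r$ of them vanish. Hence the value of $f$ on this set is
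\[
\textstyle\sum_\lambda\big[p(\lambda-1)-\ln(1+p(\lambda-1))\big]\ge rp^2/2,
\]
since every term is nonnegative. Choose a nonempty $A$ maximizing $f(A)/m_A$. This ratio is at least $\phi=rp^2/(2m)$. Since $f$ vanishes on singletons, $|A|\ge2$.

Fix $a\in A$ and put $B=A\setminus\{a\}$. By maximality, $f(A)-f(B)\ge\phi\dim\cT_a$. Taking a Schur complement,
\[
\det\big(I-p^2Z_a^\top Z_BK_B^{-1}Z_B^\top Z_a\big)\le e^{-\phi\dim\cT_a}.
\]
So there is a unit vector $x\in\cT_a$ for which $\eta=x^\top Z_BK_B^{-1}Z_B^\top x$ satisfies $p^2\eta\ge1-e^{-\phi}\ge\phi/2$. This gives $p\eta\ge16\mu^2$.

\smallskip\noindent\textbf{Step 2: a small sample attracts $\cT_a$.}
Let $c=K_B^{-1}Z_B^\top x$, with blocks $c_b$, and let $w_b=Z_bc_b\in\cT_b$. Then
\[
\textstyle\sum_b\ip{x}{w_b}=\eta=(1-p)\sum_b\|w_b\|^2+p\,\|\sum_bw_b\|^2 .
\]
Let $J\subset B$ contain each index independently with probability $p$, and put $v=\sum_{b\in J}w_b$. We get $\Ex\ip xv=\Ex\|v\|^2=p\eta$ and
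\[
\textstyle\operatorname{Var}\ip xv=p(1-p)\sum_b\ip{x}{w_b}^2\le\mu^2p\eta .
\]
By the inequalities of Chebyshev and Markov, each of the events $\ip xv\le p\eta/2$ and $\|v\|^2\ge4p\eta$ has probability at most $1/4$. So with probability at least $1/2$,
\[
\textstyle\cos(\cT_a,\sum_{b\in J}\cT_b)\ge\ip xv/\|v\|>\sqrt{p\eta}/4\ge\mu .
\]

\smallskip\noindent\textbf{Step 3: ordering $A$.}
Order $A$ by independent uniform times in $[0,1]$. Given that $a$ has time $u$, every other index precedes it independently with probability $u$. This set stochastically dominates a union of $\lfloor u/p\rfloor$ independent copies of $J$. Thus \eqref{eq:free} fails with probability at most $\int_0^12^{-\lfloor u/p\rfloor}du\le2p$. Some order has no more than the expected number of failures.
\end{pf}

Fix $i$ and a set $X$ of $m=d_i+r_i$ points of $\cS_i$, and put $p=64\mu^2m/r_i$. Call a partition of $X$ \emph{stable} if the spans of its parts have pairwise cosines at most $\mu$. The one-part partition is stable, and so is the common refinement of stable partitions. Hence, for any set $\mathcal P$ of pairs, there is a finest stable partition $\pi(\mathcal P)$ that separates no pair of $\mathcal P$. Adding pairs can only coarsen it.

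We claim that $\pi(\mathcal P)$ has a dependent part for some $\mathcal P$ with $|\mathcal P|\le2p(m-1)$. If $p\ge1/2$, connect all of $X$ by $m-1$ pairs. Otherwise start with no pairs. While all parts are independent, their dimensions sum to $m$, so Lemma~\ref{lem:core} applies to their spans. The first member of $A$ violates \eqref{eq:free}. Join every other violating member to it by one new pair. By induction along the order, \eqref{eq:free} forces all of $A$ into one part of the new partition.

This round adds at most $2p|A|-1\le2p(|A|-1)$ pairs and lowers the number of parts by at least $|A|-1$. The number of parts can fall by at most $m-1$ in total, and $X$ itself is dependent. The claim follows. Since $m\le2d_i$, we have $|\mathcal P|\le512\mu^2d_i^2/r_i$, so Algorithm~\ref{alg:merge} tries $\mathcal P$.

In that run, consider the first moment at which no two groups have cosine greater than $\mu$. By \eqref{eq:mu}, every group at that moment lies in a single subspace. The groups induce a stable partition of $X$ that separates no pair of $\mathcal P$, and hence coarsens $\pi(\mathcal P)$. So one group is a dependent subset of $\cS_i$, and $\cS_i$ is recorded. Proposition~\ref{prop:gp}(c) gives correctness, and there are $O(N^{2t})$ runs. \hfill$\blacksquare$

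\section*{Proofs of Theorems \ref{thm:eth} and \ref{thm:np}}

In \emph{unique subset sum}, we are given integers $a_1,\dots,a_k,b$ with $\mathrm{poly}(k)$ bits such that $\sum_ua_us_u=b$ has exactly one solution $s\in\{0,1\}^k$. The task is to find it.

\begin{lemma}\label{lem:source}
Under rETH, there is a $\delta>0$ such that no randomized algorithm solves unique subset sum in time $O(2^{\delta k})$. A randomized polynomial-time algorithm would imply $\mathrm{NP}=\mathrm{RP}$.
\end{lemma}

\begin{pf}
Replace each clause of a 3-CNF formula, with literals $l_1,l_2,l_3$, by the equation $l_1+l_2+l_3=1+w+2w'$ in two new Boolean variables. Add these equations with weights $16^j$. This preserves the number of solutions, and $k$ is linear in the size of the formula. The second assertion now follows from the theorem of Valiant and Vazirani \cite{VV}.

For any $\eta>0$, the sparsification lemma \cite{IPZ} writes a 3-CNF formula on $v$ variables, in time $O^*(2^{\eta v})$, as a disjunction of at most $2^{\eta v}$ such formulas on the same variables, each with $O_\eta(v)$ clauses. If the original has at most one solution, so does each of these. Algorithms for every $\delta>0$ would therefore solve Unique 3-SAT in time $O^*(2^{\eta v})$ for every $\eta>0$. By \cite{CIKP}, the same would hold for 3-SAT.
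\end{pf}

Let $M\ge64$ be a power of $4$. We need a matrix $U$ consisting of $r$ columns of the orthogonal $M\times M$ Walsh--Hadamard matrix. Then $P=UU^\top$ has diagonal entries $r/M$. Let $\gamma>0$ bound the absolute values of its other entries, and assume
\begin{equation}\label{eq:U}
r/M+8\sqrt M\,\gamma\le1/9 .
\end{equation}
For $r=1$ we may take $\gamma=1/M$, and \eqref{eq:U} holds for $M\ge4^7$. For $r$ distinct random columns we may take $\gamma=\sqrt{6r\ln M}/M$, except with probability $2/M$. This follows from Hoeffding's inequality for sampling without replacement and a union bound over the entries.

\begin{lemma}\label{lem:reduction}
Given $U$ satisfying \eqref{eq:U} and an instance of unique subset sum with $k\ge2$, one can construct $N=2kM(M+1)$ rational points in randomized time polynomial in $N$, such that the following holds with probability at least $1-2^{-N}$. The points are in general position on $M+1$ subspaces of dimension $d=2kM-r$, with $d+r$ points on each. The pairwise cosines are at most $2\gamma$, and the solution $s$ can be read from the clusters.
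\end{lemma}

\begin{pf}
Each variable will be a square grid of points, whose rows or columns belong to the clusters according to its value.

\smallskip\noindent\textbf{Step 1: a matrix with one short dependency.}
Let $G=1+|b|+\sum_u|a_u|$, and put
\[
\textstyle t_{u,\sigma}=G4^u+\sigma a_u\ \ (\sigma=0,1),\qquad \tau=G\sum_u4^u+b .
\]
Uniqueness of $s$ gives $a_u\ne0$, so these $2k$ numbers are distinct. If some of them sum to $\tau$, then the multiples of $G$ must match, and the base-4 digits show that exactly one is taken for each $u$. The only such set is therefore $\{t_{u,s_u}\}$.

Let $B$ be the $k\times2k$ matrix with columns
\[
B_{u,\sigma}=(1,t,\dots,t^{k-2},\,t^k-\tau t^{k-1})^\top,\qquad t=t_{u,\sigma}.
\]
Any $k-1$ columns are independent. The determinant of $k$ columns is their Vandermonde determinant times $\sum t-\tau$. So $\{B_{u,s_u}\}$ is the only dependent set of $k$ columns, and every larger set has rank $k$.

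\smallskip\noindent\textbf{Step 2: the points.}
The points are indexed by tuples $(u,g_0,g_1,l)$. Here $u\in\{1,\dots,k\}$ is the \emph{block}, $g_0\ne g_1$ belong to $\{0,\dots,M\}$, and $l\in\{0,1\}$. The \emph{line} $\Lambda(u,\sigma,g)$, with \emph{label} $g$, consists of the $2M$ indices in block $u$ with $g_\sigma=g$. Its \emph{main half} consists of the $M$ of these with $l=\sigma$.

Each index lies on two lines, and two lines share at most two indices. Lines with the same label are disjoint. The main halves partition the indices.

For each line $\Lambda$, define an $N\times r$ matrix $E_\Lambda=U_\Lambda+\varepsilon V_\Lambda$. The matrix $U_\Lambda$ equals $U$ on the main half and zero elsewhere. The matrix $V_\Lambda$ has independent uniform entries from $\{1,\dots,2^{3N}\}$ on $\Lambda$, and zeros elsewhere. Concatenating over all lines gives $E=E_0+\varepsilon V$, where $E_0$ has orthonormal columns. We fix a rational $\varepsilon>0$ before drawing $V$, such that always
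\begin{equation}\label{eq:eps}
\varepsilon(\|V\|+\|B\|)\le c_0/M ,
\end{equation}
where $c_0\le1/10$ is a small absolute constant. Polynomially many bits suffice for $\varepsilon$.

For $x=(x_\Lambda)$ with $x_\Lambda\in\R^r$, let $\cB x$ have one component for each label $g$, namely $\sum_{u,\sigma}B_{u,\sigma}\otimes x_{\Lambda(u,\sigma,g)}$. With $E^+=(E^\top E)^{-1}E^\top$, the data points are the columns of
\[
Y=\begin{bmatrix}I-EE^+\\ \varepsilon\,\cB E^+\end{bmatrix},\qquad\text{so that}\quad \ker Y=E(\ker\cB).
\]
This construction does not use $s$. The clusters will be
\[
\textstyle A_g=\bigcup_u\Lambda(u,s_u,g),\qquad g=0,\dots,M .
\]
They partition the indices, and their restriction to block $u$ reveals $s_u$. Let $\cS_g$ be the span of the points of $A_g$.

Call a line \emph{active} for $x$ if $x_\Lambda\ne0$. By Step 1, if $\cB x=0$, then every label has either no active lines or at least $k$ of them.

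\smallskip\noindent\textbf{Step 3: there are few accidental zeros.}
Let $\cL$ be a nonempty set of lines with a common label. Let $\mathcal X$ be the space of vectors in $\ker\cB$ supported on $\cL$. If $\cL$ is a single line, we also allow $\mathcal X$ to be the space of all vectors supported on it. With probability at least $1-2^{-N}$, the following holds for all such choices:
\begin{quote}
$(*)$ If $x\in\mathcal X$ is active on every line of $\cL$, then $Ex$ has fewer than $\dim\mathcal X$ zeros on these lines.
\end{quote}
To see this, fix a set of indices on the lines of $\cL$, and impose on $\mathcal X$ the equations $(Ex)_q=0$ for these indices $q$, one at a time. The equation for $q\in\Lambda$ involves a fresh random row of $V_\Lambda$. If the current solution space contains a vector with $x_\Lambda\ne0$, its dimension drops by one, except with probability $2^{-3N}$. Over all choices there are at most $2^{2N}$ such steps. If none fails and $x$ as in $(*)$ satisfies all the equations, then every equation lowered the dimension, which is still positive. This proves $(*)$, which we assume from now on.

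\smallskip\noindent\textbf{Step 4: there is little cancellation in a block.}
We claim that if at least $j$ lines of a block are active, where $1\le j\le4$, then $z=Ex$ has more than $jM$ nonzero entries in that block.

Work within the block. We may assume $|\supp z|\le4M$. Call a line \emph{heavy} if it contains more than $4\sqrt M$ indices of $\supp z$, and \emph{light} otherwise. There are at most $2\sqrt M$ heavy lines. Let $x'$ be the restriction of $x$ to the light lines. Then $Ex'$ is supported on the union $\Omega$ of $\supp z$ and the heavy lines, and each light line meets $\Omega$ in at most $8\sqrt M$ indices.

By Gershgorin's theorem and \eqref{eq:U}, any $8\sqrt M$ rows of $U$ form a matrix of norm at most $1/3$. Since each index lies on two lines, \eqref{eq:eps} gives
\[
\big(\tfrac9{10}\big)^2\|x'\|^2\le\|Ex'\|^2\le2\big(\tfrac13+\tfrac1{10}\big)^2\|x'\|^2 .
\]
Hence $x'=0$, and all active lines are heavy. By $(*)$, an active line has fewer than $r$ zeros of $E_\Lambda x_\Lambda$. It shares at most $4\sqrt M$ indices with other active lines. So it contains at least $2M-r-4\sqrt M>M$ indices of $\supp z$ that lie on no other active line. The claim follows.

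\smallskip\noindent\textbf{Step 5: general position.}
Let $z=Ex\in\ker Y$ be nonzero, with $|\supp z|\le2kM$. Suppose two labels have active lines. Together they have at least $2k$ active lines, at most four in each block. Step 4 then gives $|\supp z|>2kM$, a contradiction. So all active lines have the same label $g$.

Suppose there are $k+e$ of them, with $e\ge1$. By Step 1, the corresponding space $\mathcal X$ has dimension $er$. Then $(*)$ gives $|\supp z|>2M(k+e)-er>2kM$, again a contradiction. The active lines are therefore the $k$ lines that make up $A_g$. For these $\dim\mathcal X=r$, and $(*)$ gives $|\supp z|\ge2kM-r+1=d+1$.

It follows that the dependencies among the points of $A_g$ form a space of dimension $r$, so $\dim\cS_g=d$. It also follows that any $d$ data points are independent, and that a dependent set of $d+1$ points lies in some $A_g$. Such a set spans $\cS_g$, as Definition~\ref{def:gp} requires.

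\smallskip\noindent\textbf{Step 6: the angles.}
Let $Y_0$ be the value of $Y$ at $\varepsilon=0$. Its lower part is zero, and its upper part acts as $I-P$ on each main half. By \eqref{eq:eps}, $\|Y-Y_0\|=O(c_0/M)$.

Let $\mathcal R_g\subset\R^{A_g}$ be the column span of the matrices $E_{\Lambda(u,s_u,g)}$. Let $\mathcal W_g$ be the orthogonal complement in $\R^{A_g}$ of the column span of the matrices $U_{\Lambda(u,s_u,g)}$. By \eqref{eq:eps}, $\R^{A_g}=\mathcal R_g\oplus\mathcal W_g$. Hence
\[
\cS_g=\mathcal F_g+Y\mathcal W_g,\qquad\text{where }\mathcal F_g=Y\mathcal R_g .
\]
The space $\mathcal F_g$ is supported on the lower coordinates with label $g$. These spaces are orthogonal to each other and to the range of $Y_0$.

The main half of a line $\Lambda(u,s_u,g)$ lies in the single cluster $A_g$. Every other main half contains at most one index of each cluster. Consequently $Y_0\mathcal W_g$ is an orthogonal sum of subspaces supported on main halves. Two clusters interact only on main halves of the second kind, through two different columns of $I-P$. Therefore
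\[
\cos\big(\mathcal F_g+Y_0\mathcal W_g,\ \mathcal F_{g'}+Y_0\mathcal W_{g'}\big)\le\frac{\gamma}{1-r/M}\le\frac98\gamma .
\]
The same description gives $\|Y_0w\|^2\ge(1-r/M)\|w\|^2$ for $w\in\mathcal W_g$. So every unit vector of $\cS_g$ is within $O(c_0/M)$ of $\mathcal F_g+Y_0\mathcal W_g$. Finally, $\gamma\ge1/M$, because the entries of $P$ are multiples of $1/M$ and $P$ is not diagonal. For small enough $c_0$, we get $\cos(\cS_g,\cS_{g'})\le2\gamma$.
\end{pf}

\myparagraph{Proof of Theorem \ref{thm:eth}}
Given an instance with $k$ variables, take $r=1$ and $\gamma=1/M$. Let $M\ge4^7$ be the least power of $4$ with $2/M\le\mu(2kM-1)$. It exists because $d\mu(d)\to\infty$. Lemma~\ref{lem:reduction} produces data of the stated kind, with $d=2kM-1$ and $N=(d+1)(M+1)\le d^2$.

If $M=4^7$, then $d\mu(d)\le2\cdot4^7k$. Otherwise minimality of $M$ and monotonicity of $\mu$ give $\mu(d)<8/M$, so $d\mu(d)\le16k$. In both cases $\log d=o(d\mu(d))=o(k)$, so the reduction takes time $2^{o(k)}$. A clustering algorithm with running time $O^*(2^{cd\mu(d)})$ would solve unique subset sum in time $2^{2\cdot4^7ck+o(k)}$. For small $c$, this contradicts Lemma~\ref{lem:source}. \hfill$\blacksquare$

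\myparagraph{Proof of Theorem \ref{thm:np}}
If $\beta\ge1-\alpha/2$, then $t=512$ satisfies \eqref{eq:budget}, and Theorem~\ref{thm:merge} applies.

Let $\beta<1-\alpha/2$. Take a power of $4$ with $k^C\le M<4k^C$, and put $r=\lceil(2kM)^\alpha\rceil$ and $\gamma=\sqrt{6r\ln M}/M$. As $k\to\infty$,
\[
r\le M^{\alpha+1/C+o(1)},\qquad \gamma\le M^{\alpha/2-1+1/C+o(1)} .
\]
Choose the constant $C$ large in terms of $\alpha$ and $\beta$. Then, for large $k$, condition \eqref{eq:U} holds and $2\gamma\le(2kM)^{-\beta}\le d^{-\beta}$. Also $r\ge d^\alpha$. Lemma~\ref{lem:reduction} is thus a randomized polynomial-time reduction to the stated class, and Lemma~\ref{lem:source} completes the proof. \hfill$\blacksquare$

\end{document}
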